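# The Price of Type Checking in LightDP: A Time–Accuracy Trade-off for Counting Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Type systems for differential privacy reject some private algorithms. A rejected algorithm can often be rewritten, so it is unclear whether insisting on a typing derivation loses anything. We show that in LightDP it can cost exponential time.

Consider $k$ random $\pm1$ counting queries on a real-valued histogram with $k^4$ cells. A known polynomial-time $\epsilon$-private algorithm answers them with root-mean-square error $O(\sqrt{k\log k}/\epsilon)$. We study all LightDP programs with Laplace noise that read the histogram and are certified at cost $\epsilon$. Their best worst-case error in $T$ steps is $k/(\epsilon\sqrt{\log T})$, up to a factor $O(\sqrt{\log k})$ in either direction, for every $T$ between a fixed polynomial in $k$ and $2^k$. Hence polynomial-time programs gain at most a logarithmic factor over the Laplace mechanism. The optimal error is attainable, but takes time $2^{\tilde\Theta(k)}$. The lower bound is unconditional, and it allows programs to store hidden noise and reuse it arbitrarily.

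**Keywords:** differential privacy; type systems; lower bounds

## 1. Introduction

LightDP, introduced by Zhang and Kifer [1], proves differential privacy by aligning the noise in two executions. It accepts algorithms, such as the Sparse Vector method, whose privacy does not follow from composition. Later tools use alignments to verify further algorithms [2, 3] and to synthesize new ones [4].

The expressive power of these systems is usually assessed by listing algorithms that they accept or reject. However, a programmer starts from a task and is free to change the algorithm. This suggests a different question: *is there a task that private algorithms solve efficiently, but that no well-typed program solves efficiently?* An answer has to account for every program that type-checks, including those that nobody has designed yet.

In this paper, we answer the question for counting queries, the task for which the Laplace mechanism and the Sparse Vector method were designed. Our results concern the core language of [1], with Laplace sampling and a real-valued histogram as input. We make the following contributions:

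1. a lower bound of order $k/(\epsilon\Lambda\sqrt{\log T})$ on the error of $T$-step programs, for workloads that satisfy a spreading condition with parameter $\Lambda$ (Section 4);
2. for every workload of $k$ queries with $\pm1$ coefficients on $N$ cells, and every $m\le k$, a well-typed program with error $O(k\sqrt{\log(kN)/m}/\epsilon)$ and running time $(kN)^{O(1)}2^{O(m)}$ (Section 5);
3. case studies showing that these bounds match within a factor $O(\log k)$ for random queries on $k^4$ cells, and that the lower bound extends to marginals, to integer databases when $\epsilon$ is small, and to a Noisy Max primitive (Section 6).

## 2. Preliminaries and Illustrating Example

### 2.1 Counting Queries

A database is a histogram $q\in\mathbb R_{\ge0}^N$. Adding a record of type $x\in[N]$ changes $q$ to $q+e_x$. As in Hardt and Talwar [9], entries may be real.

A *workload* is a matrix $W\in\{\pm1\}^{k\times N}$ with $k\ge2$. We write $\varphi(x)$ for its $x$-th column and $\mathbb E_x$ for the uniform average over $[N]$. The *error* of an answer $y\in\mathbb R^k$ is $\|y-Wq\|/\sqrt k$, where $\|\cdot\|$ is the Euclidean norm.

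A *step* is a sampling instruction or a comparison. Other instructions are free, which only strengthens our lower bound.

**Definition 1 (Accuracy).** A program is *$(T,\alpha)$-accurate on $q$* if, with probability at least $1/2$, it halts within $T$ steps and has error at most $\alpha$.

We use Hoeffding's inequality in the following form. For uniform $u\in\{\pm1\}^k$, fixed $v\ne0$ and $t\ge0$,
$$\Pr[\langle u,v\rangle\ge t\|v\|]\le e^{-t^2/2}.$$

### 2.2 LightDP

LightDP is an imperative language with reals, Booleans, lists, branches and loops. The command $\eta:=\mathrm{Lap}(r)$ draws from the Laplace distribution with constant scale $r$, which we take to be continuous.

The type $\mathsf{num}_d$ says that a value increases by exactly $d$, its *distance*, in the aligned execution. A variable $S$ of type $\mathsf{num}_*$ has a dynamically tracked distance $\hat S$. The rules of [1] impose the following discipline.

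- Distances propagate through $+$ and $-$.
- Operands of $\times$ and $/$, list indices and outputs have distance zero.
- Every comparison has the same outcome in both executions.
- A sample of scale $r$ may be given a distance $d$, which adds $|d|/r$ to a cost counter $\mathbf v_\epsilon$.

**Definition 2 (Certified program).** A program with private input $q:\mathsf{list}\ \mathsf{num}_*$ is *$\epsilon$-certified* if it type-checks, with $\mathbf v_\epsilon\le\epsilon$ in every execution, under a precondition that admits $\hat q=e_x$ for all $x$ and all $q\ge0$.

Every precondition that protects the addition of a record to any such database qualifies. The program may depend arbitrarily on $W$ and $\epsilon$.

### 2.3 Random Queries

Let $W$ be uniformly random and $N=k^4$. Adding Laplace noise to each answer [8] gives error $\Theta(k/\epsilon)$. Adding it to each cell gives error $\Theta(\sqrt N/\epsilon)$. Both programs type-check.

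Hardt and Talwar [9, Theorems 1.3 and 1.6] show that, for almost all such $W$, the least expected error of an $\epsilon$-private mechanism is $\Theta(\sqrt{k\log k}/\epsilon)$. Their $K$-norm mechanism attains it in time polynomial in $N$ and $1/\epsilon$.

**Trading time for accuracy.** The Sparse Vector method can scan $T$ queries and pay only for its threshold and the query at which it stops. The stopping position carries up to $\log T$ bits. Section 5 converts this into a gain of about $\sqrt{\log T}$ in accuracy.

**Challenges.** Showing that no program does much better raises two difficulties.

1. A well-typed program need not be a composition of known mechanisms. It may keep many samples hidden and compare arbitrary sums of them.
2. Alignment cost alone does not explain the loss of accuracy. In the noisy histogram, absorbing a change $h$ of the input costs $\epsilon\|h\|_1$. Group privacy gives the same bound for the $K$-norm mechanism.

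### 2.4 Our Approach

We move each run to another run with the same output, while shifting the true answers in a random direction. If the move roughly preserves probability, the output cannot locate the true answers.

The obstacles are the inequalities that the run satisfies. An inequality that depends on many record types barely notices a random direction, and a small margin protects all such inequalities at once. An inequality that depends on few record types needs different treatment. We stop moving those types when the run comes close to violating it. This makes the move nonlinear, and our main technical step is to show that it is still injective and loses little volume.

## 3. The Geometry of Well-Typed Programs

Fix an $\epsilon$-certified program. We use just one consequence of its typing derivation.

**Lemma 1 (Aligned runs [1]).** *Suppose the program halts on $q\ge0$ with samples $\eta_1,\dots,\eta_t$ of scales $r_1,\dots,r_t$. For every $x$ there is $\eta'$ with $\sum_i|\eta_i'-\eta_i|/r_i\le\epsilon$ such that the run on $q+e_x$ with samples $\eta'$ has the same comparison outcomes, list indices, operands of $\times$ and $/$, and output.*

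*Proof.* This is the deterministic part of the soundness proof in [1]. Set $\hat q=e_x$ and add to each sample its distance. The two memories remain related by the typing environment. By the Expression Lemma of [1], each evaluated expression therefore changes by its distance, which is zero for the listed quantities. The sum in the statement is the final value of $\mathbf v_\epsilon$. ∎

### 3.1 Runs and Shapes

The *shape* of a halting execution is its sequence of comparison outcomes and list indices. There are countably many shapes. A shape determines the instructions executed, and hence the number $t$ of samples and their scales.

Write $\eta_i=r_i(\xi_{2i-1}-\xi_{2i})$, where the $\xi$'s are independent standard exponentials. A *run* is a shape together with a point $z=(\xi,q)\in\mathbb R_{\ge0}^{2t}\times\mathbb R^N$ that produces it. Here we also allow negative inputs.

Let $\kappa(z)=\sum_i\xi_i$. Let $\nu$ be the measure on runs that has Lebesgue density $e^{-\kappa(z)}$ on each shape. The halting probability is at most one on every input, so for every box $Q$,
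$$\nu\{\text{runs with }q\in Q\}\le\mathrm{vol}(Q).\tag{1}$$

### 3.2 Slacks

Fix a shape with at most $T$ steps. Every numeric value computed along it is a sum of three terms: a linear form in $z$, a constant, and a linear combination of the results of products and quotients evaluated so far. All coefficients depend only on the shape. We call the first term the *linear part* of the value.

A value is *pinned* if it is an operand of $\times$ or $/$, an index, an output, or the difference of the two sides of a successful equality test. Let $U$ be the common kernel of the linear parts of the pinned values.

A *slack* is either a coordinate of $\xi$, or the difference of the two sides of an order comparison, oriented to be nonnegative. There are at most $2T$ slacks $s_j$. Write $\ell_j$ for the linear part of $s_j$.

**Lemma 2 (Cosets).** *Let $z$ be a run. All runs of its shape in $z+U$ have the same output, and their slacks are given by the affine functions $s_j(z')=s_j(z)+\ell_j(z'-z)$. Conversely, every $z'\in z+U$ with $s_j(z')\ge s_j(z)/2$ for all $j$ is a run of this shape, unless it lies in a null subset of $z+U$ that depends only on the shape and the coset.*

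*Proof.* Follow the executions of $z$ and $z'$ together. While their comparisons agree, induction shows that their pinned values agree. Hence their products and quotients agree, and every value changes only through its linear part. This proves the first claim.

The condition on slacks preserves order comparisons, whether strict or not. Successful equality tests are pinned. For a failed equality test, the difference of the two sides is affine on $z+U$ and nonzero at $z$. It therefore vanishes only on a null subset. ∎

### 3.3 Directions

An alignment may vary from run to run. Iterating it, as in group privacy, gives one direction per record type that works for an entire shape.

**Lemma 3 (Directions).** *Suppose a shape occurs on some input $q\ge0$. For every $x$ there is $z_x\in U$ with $q$-component $e_x$ such that $0\le\kappa(z_x)\le\epsilon$ and $\ell_j(z_x)\ge0$ for all $j$.*

*Proof.* Apply Lemma 1 repeatedly to a run $z$ of this shape with samples $\eta$. After $h$ applications we have samples $\eta^{(h)}$ for the input $q+he_x$, with
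$$\sum_i|\eta^{(h)}_i-\eta_i|/r_i\le h\epsilon.$$
The shape and the pinned values are unchanged.

Regard the linear parts of program values as forms in $(\eta,q)$, and evaluate them at $((\eta^{(h)}-\eta)/h,\ e_x)$. A pinned value gives zero. A comparison slack $s_j$ gives at least $-s_j(z)/h$.

These vectors are bounded, so a subsequence converges to some $(v,e_x)$ with $\sum_i|v_i|/r_i\le\epsilon$. Take the positive and negative parts of $v_i/r_i$ as the $\xi$-coordinates of $z_x$. ∎

Fix such directions for every shape to which the lemma applies, and put
$$f_j(x)=\ell_j(z_x)\ge0,\qquad \bar f_j=\mathbb E_xf_j(x).$$

## 4. The Lower Bound

The bound applies to workloads in which no large set of records points in a common direction.

**Definition 3 (Spread workload).** For $\Lambda\ge1$, the workload $W$ is *$\Lambda$-spread* if

1. $\mathbb E_x\varphi(x)\varphi(x)^{\mathsf T}\preceq2I$, and
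2. $\|\mathbb E_x\,g(x)\varphi(x)\|\le\Lambda$ for every $g:[N]\to[0,k^3]$ with $\mathbb E_xg(x)\le1$.

Throughout this section, $W$ is $\Lambda$-spread and $T\ge1$. The program is assumed to be $(T,\alpha)$-accurate on almost every input in
$$B=[0,n]^N,\qquad n=\lceil3Nk^2/\epsilon\rceil.$$
The larger box $B'=[-k^2/\epsilon,\ n+k^2/\epsilon]^N$ satisfies $\mathrm{vol}(B')\le e^{2/3}\mathrm{vol}(B)\le2\,\mathrm{vol}(B)$.

Let $G$ be the set of runs with input in $B$, at most $T$ steps and error at most $\alpha$. Then $\nu(G)\ge\mathrm{vol}(B)/2$. We use the parameters
$$\delta=\frac1{2000},\qquad w=\frac1{100\epsilon},\qquad b=\delta kw,\qquad \sigma=\frac{b}{\Lambda\sqrt{2\ln(128T)}}.$$
Since $\sigma\le b$,
$$\frac{\sigma k}{w}\le\delta k^2,\qquad \theta:=\frac{\sigma k}{wk^3}\le\frac\delta k\le\frac12.\tag{2}$$

### 4.1 Spikes and Depth

**Definition 4 (Depth).** A record type $x$ is a *spike* of slack $j$ if $f_j(x)>k^3\bar f_j$. The *depth* of $z$ in direction $x$ is
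$$\beta_x(z)=\min\{s_j(z)/f_j(x):x\text{ is a spike of }j\},$$
where $\min\emptyset=\infty$.

By Markov's inequality, the spikes of any one slack form at most a $k^{-3}$ fraction of $[N]$. Moreover, $\beta_x(z+\tau z_x)=\beta_x(z)+\tau$.

**Lemma 4 (Deep runs).** *Let $G'$ consist of the runs $z\in G$ for which $\beta_x(z)\ge2w$ for at least half of the types $x$. Then $\nu(G')\ge\mathrm{vol}(B)/4$.*

*Proof.* Let $E_x=\{z\in G:\beta_x(z)<2w\}$. For $i=0,\dots,49$, translate each run of $E_x$ by $2wi\,z_x$, using the direction that belongs to its shape.

By Lemmas 2 and 3, almost all translated points are runs of the same shape, with input in $B'$. The fifty translates are disjoint, because their depths lie in disjoint intervals. Each translation increases $\kappa$ by at most $1$. Hence (1) gives
$$50e^{-1}\nu(E_x)\le2\,\mathrm{vol}(B),$$
so $\nu(E_x)\le\mathrm{vol}(B)/8$. By Markov's inequality, the runs that lie in more than half of the sets $E_x$ have measure at most $\mathrm{vol}(B)/4$. ∎

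### 4.2 Moving a Run

Define the cutoff
$$\rho_x(z)=\min\{1,\max\{0,\ \beta_x(z)/w-1\}\}.$$
It is $0$ at depth at most $w$ and $1$ at depth at least $2w$. Let $X(z)=\{x:w<\beta_x(z)<2w\}$.

For $u\in\{\pm1\}^k$, put $p_u(x)=\sigma\langle u,\varphi(x)\rangle$, so that $|p_u(x)|\le\sigma k$. We move runs by the map
$$\Phi_u(z)=z+\mathbb E_x\big[(b+p_u(x)\rho_x(z))\,z_x\big].$$
The term $b$ provides the margin, and $p_u$ provides the random direction. The map preserves cosets of $U$. On a coset that contains a run, we define it everywhere by using the affine slacks of Lemma 2.

If $q'$ is the input component of $\Phi_u(z)$, then
$$Wq'=Wq+b\bar\varphi+\sigma M_zu,\tag{3}$$
where $\bar\varphi=\mathbb E_x\varphi(x)$ and $M_z=\mathbb E_x\rho_x(z)\varphi(x)\varphi(x)^{\mathsf T}$.

**Lemma 5 (Volume).** *On each such coset, $\Phi_u$ is injective and piecewise affine with finitely many pieces. At almost every point of the coset,*
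$$\ln|\det D\Phi_u(z)|\ \ge\ \frac1w\,\mathbb E_x\big[\mathbf 1_{X(z)}(x)\,p_u(x)\big]-2\delta^2k.$$

The proof is in Appendix A. The error term depends on $k$ only, although the coset may have much larger dimension.

For a run $z\in G'$, consider the following functions of $x$:
$$g_j=\frac{\rho_x(z)f_j(x)\,\mathbf 1[x\text{ is not a spike of }j]}{\bar f_j}\quad(\text{for }\bar f_j>0),$$
$$g_X=\mathbf 1_{X(z)}(x),\qquad g_\kappa=\rho_x(z)\,\kappa(z_x)/\epsilon.$$
We say that $u$ is *good for $z$* if $|\mathbb E_xg(x)p_u(x)|\le b$ for each of these functions $g$, and $\langle u,M_zu\rangle\ge k/4$.

**Lemma 6 (Good directions).** *For every $z\in G'$, a uniform $u$ is good with probability at least $1/16$.*

*Proof.* There are at most $2T+2\le4T$ functions $g$, and Definition 3 applies to each. Since $\mathbb E_xgp_u=\sigma\langle u,\mathbb E_xg\varphi\rangle$, Hoeffding's inequality bounds each failure probability by
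$$2e^{-b^2/(2\sigma^2\Lambda^2)}=\frac1{64T}.$$
These probabilities sum to at most $1/16$.

Next, $0\preceq M_z\preceq2I$, so $\langle u,M_zu\rangle\le2k$. The mean of this quantity is $\operatorname{tr}M_z=k\,\mathbb E_x\rho_x(z)\ge k/2$. It is therefore at least $k/4$ with probability at least $1/8$. ∎

Let $G_u$ be the set of runs in $G'$ for which $u$ is good.

**Lemma 7 (Displacement).** *Outside a null set, $\Phi_u$ maps each run of $G_u$ to a run with the same shape and output, and with input in $B'$. Moreover,*
$$\nu(\Phi_u(G_u))\ge e^{-2\delta k}\nu(G_u).$$

*Proof.* For $z\in G_u$,
$$s_j(\Phi_u(z))=s_j(z)+b\bar f_j+\mathbb E_x\big[p_u(x)\rho_x(z)f_j(x)\big].$$
Since $u$ is good, the non-spikes contribute at least $-b\bar f_j$ to the last term. For a spike $x$ of $j$,
$$\rho_x(z)f_j(x)\le\beta_x(z)f_j(x)/w\le s_j(z)/w.$$
The spikes therefore contribute at least $-\sigma k\,k^{-3}s_j(z)/w=-\theta s_j(z)$. Thus $s_j(\Phi_u(z))\ge s_j(z)/2$, and Lemma 2 applies. Its exceptional set has a null preimage by Lemma 5. Each input coordinate moves by at most $(b+\sigma k)/N\le k^2/\epsilon$, so the new input is in $B'$.

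The bound for $g_\kappa$ shows that $\kappa$ increases by at most $2\epsilon b=\delta k/50$. The bound for $g_X$ and Lemma 5 give
$$\ln|\det D\Phi_u|\ge-\delta k-2\delta^2k.$$
These losses total at most $2\delta k$. Since $\Phi_u$ is injective, we can change variables on each coset. Integrating over cosets and summing over shapes proves the claim. ∎

### 4.3 The Main Theorem

**Theorem 1 (Lower bound).** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, let $W$ be $\Lambda$-spread, and let $\epsilon>0$ and $T\ge1$. If an $\epsilon$-certified program is $(T,\alpha)$-accurate on almost every $q\in[0,\lceil3Nk^2/\epsilon\rceil]^N$, then*
$$\alpha\ \ge\ \frac{c\,k}{\epsilon\,\Lambda\sqrt{\ln(2T)}}.$$

*Proof.* It suffices to show that $\alpha>\sigma/8$. Suppose otherwise. By Lemmas 4, 6 and 7,
$$\mathbb E_u\,\nu(\Phi_u(G_u))\ge e^{-k/1000}\,\mathrm{vol}(B)/64.\tag{4}$$

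For a run $z'$ with input $q'$ and output $y\in\mathbb R^k$, let $R(z')=Wq'-y-b\bar\varphi$. This vector depends only on $z'$. If $z'=\Phi_u(z)$ with $z\in G_u$, then (3) gives $R(z')=\sigma M_zu+(Wq-y)$. Consequently,
$$\langle u,R(z')\rangle\ge\frac{\sigma k}4-\alpha k\ge\frac{\sigma k}8,\qquad \|R(z')\|\le\frac{17}8\sigma\sqrt k.$$
So $R(z')\neq0$ and $\langle u,R(z')\rangle\ge(\sqrt k/17)\|R(z')\|$. By Hoeffding's inequality, a fixed run $z'$ belongs to $\Phi_u(G_u)$ for at most an $e^{-k/578}$ fraction of the vectors $u$. With (1), this gives
$$\mathbb E_u\,\nu(\Phi_u(G_u))\le2e^{-k/578}\,\mathrm{vol}(B).$$
This contradicts (4) for large $k$. ∎

## 5. A Nearly Matching Program

We now show that the factor $\sqrt{\log T}$ can be gained. The program starts from a crude estimate and refines it in blocks of at most $m$ queries. Each refinement uses the Sparse Vector method as a rejection sampler for a Gaussian centered at the true answers.

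Let $L=\ln(kN)$ and let $C_1$ be a large absolute constant. Put
$$\Delta=C_1\sqrt{mL},\qquad H=C_1(m+L),\qquad r_*=12\Delta\lceil k/m\rceil/\epsilon.$$
The scales are $r_i=2^{J-i}r_*$ for $1\le i\le J$, where $J\ge1$ is least such that $r_1\ge(2k/\epsilon)\ln(100k)$. Thus $J=O(\log k)$. Partition $[k]$ into $\lceil k/m\rceil$ blocks of size at most $m$.

```
function Refine(q : list num_*) returns (y : list num_0)
precondition: at most one q̂[x] is nonzero, and -1 ≤ q̂[x] ≤ 1

 1  for i = 1..k
 2     η0 := Lap(2k/ε);  y[i] := (Wq)[i] + η0
 3  for each block I, and for r = r_1,...,r_J
 4     η1 := Lap(r);  thr := 2Hr + η1;  done := false
 5     while ¬done
 6        a := DiscreteGaussian(I)
 7        if |<a, φ_I(x)>| ≤ Δ for all x then
 8           S := <a, (Wq)_I - y_I>
 9           η2 := Lap(r)
10           if S + η2 ≥ thr then
11              y_I := y_I + r·a;  done := true
```

*Figure 1. The Refine program. A subscript $I$ restricts a vector to a block.*

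The `for` loops are unrolled, so all scales are constants. Line 8 uses repeated addition and subtraction, since $a$ and $W$ are integral.

Line 6 samples $a\in\mathbb Z^I$ with probability proportional to $e^{-\|a\|^2/2}$, by rejection sampling as in [18]. For each coordinate, draw standard Laplace variables $\zeta,\zeta',\zeta''$ and propose $a_i=\lfloor|\zeta|\rfloor-\lfloor|\zeta'|\rfloor$. Keep the proposal if $|\zeta''|\ge(|a_i|-1)^2/2$. Floors are computed by counting loops. All of these values have distance zero.

**Theorem 2 (Upper bound).** *For every $W\in\{\pm1\}^{k\times N}$, $\epsilon>0$ and integer $1\le m\le k$, Refine is $\epsilon$-certified, with an injective alignment. On every input, with probability at least $0.9$, it executes at most $(kN)^{O(1)}2^{O(m)}$ instructions and has error*
$$O\!\left(\frac k\epsilon\sqrt{\frac{\ln(kN)}m}\right).$$

*Proof.* Give the $i$-th copy of $\eta_0$ distance $-(W\hat q)_i$. Give $\eta_1$ and `thr` distance $\Delta$, and give $S$ the star type. The distance of $\eta_2$ is
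$$(S+\eta_2\ge\mathtt{thr})\ ?\ \max(\Delta-\hat S,0):\min(\Delta-\hat S,0).$$

If line 10 is true, its left side gains at least $\Delta$ in the aligned run. If it is false, its left side gains at most $\Delta$. The comparison is therefore preserved. Every other comparison is between values of distance zero. The alignment of $\eta_2$ is strictly increasing and no other distance is circular, so the alignment is injective.

Line 2 costs at most $\epsilon/2$ in total. Line 7 ensures $|\hat S|\le\Delta$. Hence line 9 costs nothing when line 10 is false, and at most $2\Delta/r$ when it is true. A round thus costs at most $3\Delta/r$, and all rounds together cost at most $6\Delta\lceil k/m\rceil/r_*=\epsilon/2$.

Accuracy and running time are proved in Appendix B. ∎

## 6. Case Studies

### 6.1 Random Queries

**Lemma 8 (Random workloads).** *If $N=k^4$, a uniform $W$ is $O(\sqrt{\log k})$-spread with probability at least $1-k^{-2}-2^{-k}$.*

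*Proof.* The expected squared Frobenius norm of $\mathbb E_x\varphi\varphi^{\mathsf T}-I$ is at most $k^2/N$. Condition 1 therefore fails with probability at most $k^{-2}$.

The functions in condition 2 are convex combinations of the functions $k^3\mathbf 1_S$ with $|S|\le k$. So it suffices to bound $\|\sum_{x\in S}\varphi(x)\|/k$ for these sets, of which there are at most $(N+1)^k$. For a fixed unit vector $a$, Hoeffding's inequality gives
$$\Pr\Big[\sum_{x\in S}\langle a,\varphi(x)\rangle>\lambda k\Big]\le e^{-\lambda^2k/2}.$$
Take $\lambda^2=2\ln(10(N+1))$. A union bound over $S$ and a $1/2$-net of the sphere of size at most $5^k$ gives $\Lambda=2\lambda$, except with probability $2^{-k}$. ∎

Let $\alpha_W(T)$ be the infimum of those $\alpha$ for which some $\epsilon$-certified program is $(T,\alpha)$-accurate on every $q\ge0$.

**Theorem 3 (Trade-off).** *There are absolute constants $c,C>0$ such that, for a $1-o(1)$ fraction of the workloads $W\in\{\pm1\}^{k\times k^4}$, all $\epsilon>0$ and all $k^C\le T\le2^k$,*
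$$\frac{c}{\sqrt{\log k}}\cdot\frac{k}{\epsilon\sqrt{\log T}}\ \le\ \alpha_W(T)\ \le\ C\sqrt{\log k}\cdot\frac{k}{\epsilon\sqrt{\log T}}.$$
*For these workloads, an $\epsilon$-certified program needs $2^{\Omega(k/\log^2k)}$ steps to attain error $O(\sqrt{k\log k}/\epsilon)$, and $2^{O(k)}$ steps suffice.*

*Proof.* Both lower bounds follow from Theorem 1 and Lemma 8. For the upper bounds, apply Theorem 2, first with $m$ a small constant multiple of $\log T$ and then with $m=k$. ∎

In particular, polynomial-time certified programs have error $\Omega(k/(\epsilon\log k))$ on these workloads. The polynomial-time $K$-norm mechanism is more accurate by a factor $\Omega(\sqrt k/\log^{3/2}k)$.

### 6.2 Marginals

Let each record consist of $d$ attributes in $\{\pm1\}$, and fix $t\ge2$. Take as queries the $k=\binom dt$ products of $t$ distinct attributes. Each is a signed sum of the $2^t$ cells of a $t$-way marginal, so lower bounds for these queries also apply to marginals, up to a factor $2^t$.

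The queries are orthonormal. Bonami's inequality [19, Theorem 9.21] states that $\|\langle a,\varphi\rangle\|_{L^p}\le(p-1)^{t/2}\|a\|$ for $p\ge2$. A function $g$ as in Definition 3 has $\|g\|_{L^{p/(p-1)}}\le k^{3/p}$. Hölder's inequality with $p=3\ln k$ gives $\Lambda=e(3\ln k)^{t/2}$. Hence Theorem 1 yields
$$\alpha=\Omega\!\left(\frac{d^{\,t}}{\epsilon\,(\log d)^{t/2}\sqrt{\log 2T}}\right).$$
The error $O(d^{(t+1)/2}/\epsilon)$, which Theorem 2 attains with $m=k$, therefore requires $2^{\Omega(d^{t-1}/\log^td)}$ steps. For $t\ge3$, this is superpolynomial even in the length $2^d$ of the histogram.

### 6.3 Integer Databases

Suppose that $\epsilon\le1/(4N)$. Suppose also that on every *integer* point of $B$, the program halts within $T$ steps with error at most $\alpha$, with probability at least $2/3$.

For $\tau\in[0,1)^N$, translate the successful runs on an integer input $q$ by $\sum_x\tau_xz_x$. By Lemmas 2 and 3 and Fubini's theorem, for almost every $\tau$, almost all of them become runs on $q+\tau$ with the same shape and output. Their density falls by a factor of at most $e^{N\epsilon}\le e^{1/4}$, and their error grows by at most $N$.

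Since $(2/3)e^{-1/4}>1/2$, Theorem 1 applies with $\alpha+N$ in place of $\alpha$. The bound weakens by at most the additive term $1/(4\epsilon)$.

### 6.4 Noisy Max and Other Extensions

Zhang and Kifer identify Noisy Max as a challenge for LightDP. Adding it as a primitive does not avoid Theorem 1.

Consider an instruction that returns the index of the largest of $s$ values and counts as $s$ steps. Suppose Lemma 1 holds with only this index preserved, as it does for the usual alignment [2]. Record the winner in the shape, and add its $s-1$ differences from the other values as slacks. The rest of the proof is unchanged.

The proof also allows multiplication of private values by fixed constants. Likewise, the input may be any list of linear queries on $q$, provided the precondition covers the addition of a record to every $q\ge0$. Both changes affect only the linear parts.

## 7. Related Work

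**Verification by alignment.** LightDP [1] was followed by ShadowDP [2], CheckDP [3] and DPGen [4]. Ding et al. [7] give a general alignment template, and coupling proofs [5, 6] rest on a related idea. These works enlarge the set of verifiable algorithms. We know of no earlier published time–accuracy lower bound for all programs accepted by one of these systems. Apart from Section 6.4, our bound does not cover proofs in which the two executions take different branches. Outside privacy, Colson [20] showed that a restricted language can express a function without being able to express an efficient algorithm for it.

**Lower bounds for query release.** Hardt and Talwar [9] supply both our benchmark and the idea of comparing the probabilities of many displaced events. Their packing argument applies to every private mechanism, so it cannot separate certified programs from the $K$-norm mechanism. Ullman [10] proves computational hardness for counting queries under cryptographic assumptions, when the running time is too small to enumerate the universe. Theorem 3 is unconditional and concerns a universe of polynomial size, but applies only to certified programs.

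**Linear formulations.** Treating slacks as nonnegative functions on a set of points goes back to Yannakakis [11]. Separating well-spread from concentrated behavior of such functions is familiar from Chan et al. [12] and Fawzi [13]. The latter also combines hypercontractivity with Gaussian width. Size lower bounds for linear formulations do not imply Theorem 3, since the sensitivity polytope there has only polynomially many vertices. The additional ingredient is the nonlinear map $\Phi_u$ and its volume estimate.

**Private sampling.** Refine combines known techniques: iterative use of the Sparse Vector method [15], the exponential mechanism [14] and its connection to rejection sampling [16], progressive shrinking of an estimate [17], and discrete Gaussian sampling [18]. We arrange them so that the result type-checks.

## 8. Conclusions and Future Work

For random counting queries on a histogram with $k^4$ cells, LightDP can certify a program with optimal error up to a constant factor, but only at the price of $2^{\tilde\Theta(k)}$ time. The obstruction comes from linear arithmetic on private values together with the preservation of every comparison. Better type inference or more elaborate distance expressions cannot remove it.

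Several questions remain. The first is to close the logarithmic gap in Theorem 3, and to treat integer histograms at constant $\epsilon$. The second is to characterize the best efficient certified program for workloads that are not spread. The third is to find a simple typing rule that admits an efficient $K$-norm mechanism. Our lower bound does not address the rule for uniform samples sketched in [1], or nonlinear input queries whose sensitivity is assumed in the precondition.

## Appendix A. Proof of Lemma 5

Each finite depth is a minimum of finitely many affine functions. Hence $\Phi_u$ is continuous and piecewise affine, with finitely many pieces.

**Injectivity.** Suppose $\Phi_u(z)=\Phi_u(z')$. Then
$$z-z'=\mathbb E_x\,a_xz_x,\qquad a_x=p_u(x)\big(\rho_x(z')-\rho_x(z)\big).$$
Let $a^*=\max_x|a_x|$. Since $f_j\ge0$, we have $|s_j(z)-s_j(z')|\le a^*\bar f_j$ for every $j$.

By the definition of a spike, each finite depth therefore differs by at most $a^*/k^3$ between $z$ and $z'$. The cutoff is $(1/w)$-Lipschitz in the depth, so
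$$a^*\le\frac{\sigma k}{wk^3}\,a^*=\theta a^*.$$
By (2), $a^*=0$, and hence $z=z'$.

**The derivative.** Fix a point $z$ near which all finite depths are affine, and at which no depth equals $w$ or $2w$. Almost every point qualifies. Write $X=X(z)$. For $x\in X$, choose a slack $j(x)$, of which $x$ is a spike, such that $\beta_x=s_{j(x)}/f_{j(x)}(x)$ near $z$. For $v\in U$,
$$D\Phi_u(z)\,v=v+\sum_{x\in X}\frac{p_u(x)}{Nw}\cdot\frac{\ell_{j(x)}(v)}{f_{j(x)}(x)}\,z_x.$$
The identity $\det(I+PQ)=\det(I+QP)$ gives $\det D\Phi_u(z)=\det(I+A)$, where
$$A_{xx'}=\frac{p_u(x)}{Nw}\cdot\frac{f_{j(x)}(x')}{f_{j(x)}(x)},\qquad x,x'\in X.$$
In particular, $\operatorname{tr}A=\mathbb E_x[\mathbf 1_X(x)p_u(x)]/w$.

**Row sums.** Since $x$ is a spike of $j(x)$,
$$\sum_{x'\in X}|A_{xx'}|\le\frac{\sigma k}{w}\cdot\frac{\bar f_{j(x)}}{f_{j(x)}(x)}\le\theta.$$

**Entries.** Let $x,x'\in X$ and $j=j(x)$. We claim that $f_j(x')\le2f_j(x)$. If $x'$ is not a spike of $j$, then $f_j(x')\le k^3\bar f_j<f_j(x)$. If it is a spike, then
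$$w<\beta_{x'}(z)\le\frac{s_j(z)}{f_j(x')}=\beta_x(z)\frac{f_j(x)}{f_j(x')}<2w\,\frac{f_j(x)}{f_j(x')}.$$
The claim follows in both cases. Thus $|A_{xx'}|\le2\sigma k/(Nw)$.

**The determinant.** The bounds on row sums and entries, together with (2), give
$$\|A\|_F^2\le N\cdot\theta\cdot\frac{2\sigma k}{Nw}\le2\delta^2k.$$
Every eigenvalue $\lambda$ of $A$ satisfies $|\lambda|\le\theta\le1/2$. Hence $\ln|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$. Summing over the eigenvalues and using Schur's inequality $\sum|\lambda|^2\le\|A\|_F^2$, we obtain
$$\ln|\det(I+A)|\ge\operatorname{tr}A-2\delta^2k.\qquad∎$$

## Appendix B. Accuracy and Running Time of Refine

Fix the input $q$. With probability at least $0.99$, all samples in line 2 have magnitude at most $r_1$. Condition on this event. The initial errors remain independent and symmetric.

At the start of a round, let $Y=((Wq)_I-y_I)/r$. If the round accepts $a$, the next round on that block starts from $2(Y-a)$.

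**An ideal process.** Consider a process that draws the thresholds as Refine does, but in each round draws $a$ directly from
$$D_Y(a)\propto e^{-\|a-Y\|^2/2},\qquad a\in\mathbb Z^I.$$
Its coordinates evolve independently. By induction, the law of each pair $(Y_i,a_i)$ is invariant under negation.

For every real $\tau$,
$$\frac{\sum_{h\in\mathbb Z}e^{-(h-\tau)^2/4}}{\sum_{h\in\mathbb Z}e^{-(h-\tau)^2/2}}\le\frac{1+2\sqrt\pi}{e^{-1/8}}<6.$$
Hence $\mathbb E\,e^{(Y_i-a_i)^2/4}\le6$. Since $|Y_i|\le1$ in the first round, it follows that $\mathbb E\,e^{Y_i^2/16}\le6$ in every round.

Both $a_i^2$ and $a_iY_i$ are at most $2Y_i^2+2(Y_i-a_i)^2$. By Cauchy–Schwarz,
$$\mathbb E\,e^{a_i^2/64}\le6,\qquad \mathbb E\,e^{a_iY_i/64}\le6.$$

Call a round *regular* if
$$|\eta_1|\le Hr,\qquad \langle a,Y\rangle\le H,\qquad \max_x|\langle a,\varphi_I(x)\rangle|\le\Delta.$$
The first two conditions fail with probability at most $e^{-H}$ and $6^me^{-H/64}$, respectively. The $a_i$ are independent, centered and sub-Gaussian. So the third fails with probability at most $2Ne^{-c'\Delta^2/m}$, for an absolute constant $c'>0$.

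There are $O(k\log k)$ rounds. For large $C_1$, all of them are regular with probability at least $0.99$.

The final error in coordinate $i$ is $r_*(Y_i-a_i)$. By Jensen's inequality, $\mathbb E(Y_i-a_i)^2\le4\ln6<8$. Markov's inequality now shows that, with probability at least $0.98$, all rounds are regular and the error is at most $\sqrt{800}\,r_*$.

**The actual process.** Fix $Y$ and the normalized threshold $\vartheta=\mathtt{thr}/r$. The law of the accepted vector is proportional to
$$e^{-\|a\|^2/2}\cdot\mathbf 1[a\text{ passes line 7}]\cdot\Pr[\mathrm{Lap}(1)\ge\vartheta-\langle a,Y\rangle].$$
We have $\Pr[\mathrm{Lap}(1)\ge\tau]\le e^{-\tau}/2$ for every real $\tau$, with equality when $\tau\ge0$. The law is therefore proportional to $D_Y(a)\chi(a)$, where $0\le\chi\le1$.

In a regular round, $\vartheta\ge H\ge\langle a,Y\rangle$ and $a$ passes line 7, so $\chi(a)=1$. The normalizing sum $\sum_aD_Y(a)\chi(a)$ is at most one. Each regular outcome is thus at least as likely as in the ideal process. By induction over rounds, the same holds for every set of histories in which all rounds are regular.

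Removing the initial conditioning, Refine has error $O(r_*)=O(k\sqrt{L/m}/\epsilon)$ with probability at least $0.97$.

**Running time.** With probability at least $0.99$, every round has $\vartheta\le3H$. In such a round, line 6 proposes $a=0$ with probability at least $3^{-m}$. This proposal passes line 7 and is accepted with probability at least $e^{-3H}/2$.

The expected number of iterations in the round is therefore at most $2\cdot3^me^{3H}$. Each iteration takes $(kN)^{O(1)}$ instructions in expectation. By Wald's identity and Markov's inequality, these rounds take $(kN)^{O(1)}2^{O(m)}$ instructions in total with probability at least $0.99$. A union bound completes the proof of Theorem 2. ∎
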